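# On Synopses That Exploit Cancellation for Distinct-Value Estimation Under Multiset Operations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Beyer et al. estimate the number $D_E$ of distinct values (DVs) in a multiset expression $E$ without bias and with variance about $D_ED_\cup/k$. Here $k$ is the synopsis size and $D_\cup$ is the number of DVs in all of the inputs. We replace $D_\cup$ by a cost $w(v)\le D_\cup$, defined for each value $v$ in $E$ through the integer lattices that contain most of the data. Our estimator is unbiased, tolerates arbitrary deletions, and has variance at most $\delta+\sum_{v\in E}w(v)/k$ for a prescribed $\delta>0$. Costs can stay bounded while $D_\cup$ grows.

For a fixed number of inputs with bounded multiplicities, on a domain of $N$ values, a synopsis takes $O((k+\log(N/\delta))\log^2N)$ bits. In this setting we prove lower bounds for every database that fills at most half of the domain. They apply to all synopses that support deletions and allow the multiplicity bound to be exceeded between queries. Up to polylogarithmic factors in size, the costs determine the best variance of unbiased per-value weights and the space needed for constant relative error. As a consequence, we characterize the expressions that admit relative-error estimates in polylogarithmic space.

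**Keywords:** distinct-value estimation, synopsis warehouse, deletions, lattices

## 1. INTRODUCTION

Query optimizers and data-quality tools often need the number of DVs in a combination of datasets that are too large to rescan. A synopsis warehouse meets this need by keeping a small synopsis of each *partition*, that is, of each multiset of values. Beyer, Haas, Reinwald, Sismanis, and Gemulla [3] showed that the $k$ smallest hashed values of each partition, together with their multiplicities, suffice for any expression $E$ built from multiset union, intersection, and difference. Their main result (Theorem 6, extended in Sections 5.3–5.4 of [3]) gives an unbiased estimator whose variance, for $D_\cup>k>2$, is

$$
\frac{D_E\big((k-1)(D_\cup-k)+D_E\big)}{k(k-2)}\;\ge\;D_E\Big(\frac{D_\cup}{k}-1\Big).\tag{1}
$$

The estimate is therefore informative only when $E$ retains about a $1/k$ fraction of the union, or more. Later work reduced $D_\cup$ to $D_{\max}$, the number of DVs in the largest input [6, 9]. In the worst case this dependence cannot be removed [11, 17].

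Many natural queries, however, seek a few exceptions among large and closely related partitions. Consider three sets and the query $E=A\setminus(B\cup C)$, which counts the values of $A$ that appear in neither of two backups. Suppose that there are only a few such values. We shall see that a very small synopsis counts them if the other values are all *sharded*, each being in exactly one backup. The same holds if they are all *replicated* in both backups. If both shards and the replicated class are large, then no small synopsis that supports deletions can count them. The bound (1) does not distinguish these situations.

Our goal is to find the quantity that should replace $D_\cup$ for an arbitrary expression and an arbitrary database. We assign to each value $v$ in $E$ a cost $w(v)\le D_{\max}$. Informally, $w(v)$ is the number of values that remain after we cancel as much of the data as possible while still being able to tell that $v$ is in $E$. For $n$ partitions with multiplicities at most $M$ at query time, we prove the following.

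- One linear synopsis per partition yields an unbiased estimator for every expression, with
$$\operatorname{Var}[\hat D_E]\le\delta+\sum_{v\in E}\Big(\frac{w(v)}k-1\Big)^+$$
and an exponential error bound (Theorems 1 and 2). At equal $k$, this variance never exceeds (1) by more than $\delta$, and it can be smaller by an unbounded factor. The estimator discovers the useful cancellations by itself, and deleted values have no effect on it.
- For fixed $n$ and $M$, the costs cannot be improved on any database that fills at most half of the domain, apart from polylogarithmic factors in size. This holds for unbiased per-value weights (Theorem 3), and for arbitrary DV estimators at constant relative error (Theorem 4 and Corollary 1).
- For fixed $n$ and $M$, an expression admits relative-error estimation in polylogarithmic space exactly when a simple lattice condition holds. Every other expression requires linear space (Corollary 2).

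These gains have a price. Our synopsis is larger than that of [3] by a polylogarithmic factor, which is $O(\log N)$ when $n$ and $M$ are fixed and $k\ge\log(N/\delta)$. Queries use the synopses of the base partitions, and their running time is exponential in a polynomial of $n$ and $\log M$. The lower bounds concern synopses that support deletions, and they use update sequences in which multiplicities temporarily exceed $M$. As in [3], hash functions are fully random, shared, and not charged to the synopsis.

Section 2 reviews earlier work. We define the costs and the synopsis in Section 3, analyze the estimator in Section 4, prove the lower bounds in Section 5, and conclude in Section 6.

## 2. RELATED WORK

### 2.1 Sample-Based Synopses

Cohen and Kaplan [6] use sampled values that the estimator of [3] discards, and Dasgupta et al. [9] extend their approach to general threshold rules. These methods assign an unbiased weight to each value and achieve variance about $D_ED_{\max}/k$ for general expressions. Like [6], we weight a value by the inverse of the rate at which it could have been observed.

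Ting [18] and Cohen, Katzir, and Yehezkel [7] give likelihood-based estimators of unions and intersections. On some inputs these estimate the total more accurately than a sum of per-value weights, including ours. Other work shortens the stored hash values [17, 20]. None of these sampling methods can reliably detect a handful of exceptions among many ordinary values.

### 2.2 Linear Synopses

Ganguly, Garofalakis, and Rastogi [11] handle general set expressions under deletions, in space that grows with $D_\cup/D_E$. Samples can also be maintained under deletions by combining subsampling with sparse recovery; see, e.g., [2]. Merely reporting $k$ surviving values takes $\Omega(k\log^2(N/k))$ bits [13].

Cancellation is well known for particular queries. Subtracting linear synopses gives Hamming distances [8] and set differences [10], and linear combinations support multi-party reconciliation [16]. Wang [19] uses group homomorphisms to estimate moments of a single vector. Our building blocks come from this literature: subsampling, expander decoding [12], and size estimation from random subset sums [14]. What we add is the cost $w(v)$, an unbiased estimator that attains it for every expression, and the matching lower bounds.

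### 2.3 Lattices and Lower Bounds

Li, Nguyen, and Woodruff [15] relate streaming algorithms with deletions to quotients of integer lattices. The closest precedent for our lower bound is due to Braverman et al. [4]. They study the detection of one exceptional frequency that is an integer combination of the ordinary frequencies in a single vector. We treat several partitions and an arbitrary given database, using the information-theoretic method of [1]. For sets, the condition in Corollary 2 corresponds to the "balanced" relations that arise in the sparsification of constraint satisfaction problems [5].

## 3. THE QUOTIENT SYNOPSIS

### 3.1 Rows, Lattices, and Costs

Let $\mathscr D$ be a domain of $N\ge2$ values. A *database* consists of partitions $A_1,\dots,A_n$, and $A_i(v)$ is the multiplicity of $v$ in $A_i$. Whenever an estimate is requested, the *row*

$$x_v=(A_1(v),\dots,A_n(v))$$

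is assumed to lie in $\mathcal B=\{0,\dots,M\}^n$. Set and multiset operations act on each value separately. An expression $E$ therefore determines a set $\mathcal B_E\subseteq\mathcal B\setminus\{0\}$ such that $v$ occurs in $E$ if and only if $x_v\in\mathcal B_E$. We then write $v\in E$. We use no other property of $E$.

Let $\mathcal L$ be the family of subgroups of $\mathbb Z^n$ generated by subsets of $\mathcal B$. We call its members *lattices*; they include $\{0\}$ and $\mathbb Z^n$. Reducing all rows modulo $L\in\mathcal L$ cancels those that lie in $L$. Set

$$
W_L=|\{v:x_v\notin L\}|,\qquad \Lambda(W)=\bigcap\{L\in\mathcal L:W_L\le W\}.
$$

A subgroup $\Lambda$ *certifies* a row $x$ if $(x+\Lambda)\cap\mathcal B\subseteq\mathcal B_E$. Any subgroup of a certifying group also certifies. The *cost* of $v\in E$ is

$$
w(v)=\min\{W\in\{0,1,\dots\}:\Lambda(W)\text{ certifies }x_v\}.\tag{2}
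$$

**LEMMA 1.** *For each $v\in E$ we have $1\le w(v)\le D_{\max}$, and $w(v)\le W_L$ for every lattice $L$ that certifies $x_v$. Moreover, $\log|\mathcal L|=O(n^2\log^2(2nM))$.*

PROOF. The group $\Lambda(0)$ contains $x_v$, so $x_v+\Lambda(0)$ contains $0\notin\mathcal B_E$. Hence $w(v)\ge1$. For the lattice $L_i$ of vectors whose $i$th coordinate vanishes, $W_{L_i}$ is the number of DVs in $A_i$. These lattices intersect in $\{0\}$, so $\Lambda(D_{\max})=\{0\}$ and $w(v)\le D_{\max}$. The next assertion follows from $\Lambda(W_L)\subseteq L$.

To count lattices, add generators one at a time, skipping those that change nothing. At most $n$ steps raise the rank, and each multiplies the covolume by at most $\sqrt nM$. Every other step divides the covolume by at least 2. An integer lattice has covolume at least 1, so $n+n\log_2(\sqrt nM)$ generators suffice. There are $(M+1)^n$ choices for each. □

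Return to $E=A\setminus(B\cup C)$ with $M=1$, and suppose that $t$ values have the row $(1,0,0)$.

- If the other nonzero rows are $(1,1,0)$ or $(1,0,1)$, then the lattice $\{(a,b,c):a=b+c\}$ certifies $(1,0,0)$. Thus $w(v)\le t$.
- If the other nonzero rows are all $(1,1,1)$, then $\mathbb Z(1,1,1)$ certifies $(1,0,0)$. Again $w(v)\le t$.
- If each of these three rows occurs $q$ times, then a lattice with $W_L<q$ contains all three. It therefore contains $(1,1,0)+(1,0,1)-(1,1,1)=(1,0,0)$, and $w(v)\ge q$.

### 3.2 Decoding in a Quotient Group

The useful lattices are unknown when a synopsis is built. We therefore need counters that can be decoded in every quotient $\mathbb Z^n/L$. The expander decoder of [12] has this property, as we now verify. Put $J=\lceil\log_2N\rceil$.

**LEMMA 2.** *For each $K\ge1$ there is a family of $O(K\log N)$ subsets of $\mathscr D$, called cells, with the following property. For every abelian group $G$, any $z:\mathscr D\to G$ with at most $K$ nonzero entries can be recovered from its sums over the cells, using polynomially many group operations in $N$ and $K$.*

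PROOF. Take $d=J+2$ tables of $2^{16}\cdot3K$ cells each, and put each value in one random cell of each table. Expose the $dy$ choices of a set of $y\le3K$ values in order. Each repeats an earlier cell with conditional probability at most $2^{-16}$. The probability of at least $dy/8$ repeats is thus at most $2^{dy}2^{-2dy}$. Since $\sum_{y\ge1}(N2^{-d})^y<1$, we can fix an assignment in which every such set meets at least $7dy/8$ cells. At least $3dy/4$ of those cells contain exactly one member of the set.

Consequently, if $z\ne0$ has at most $3K$ nonzero entries, then for some value $v$, at least $3d/4$ of its cells hold the same nonzero element $g$. The decoder finds any such pair $(v,g)$, records it, and subtracts $g$ at $v$. This lowers the number of nonzero cells by at least $d/2$. Initially there are at most $dK$ such cells, so there are at most $2K$ steps, and the residual never has more than $3K$ nonzero entries. The process can stop only when the residual is zero. □

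On other inputs we stop the decoder after $2K$ steps and return zero if it has not succeeded.

### 3.3 Construction and Size

Fix an integer $k\ge1$ and $\delta\in(0,1)$. Let $\kappa$ be the least power of two that is at least $8k$, and set

$$R=\lceil c\log(N|\mathcal L|/\delta)\rceil,\qquad K=6\kappa+R,$$

where $c$ is a sufficiently large absolute constant. All partitions share the cells of Lemma 2 and the following independent random objects:

- hash values $h(v)$, independent and uniform on $[0,1)$;
- *pilot sets* $Y_{i,r}$, for $1\le i\le J+1$ and $1\le r\le R$, each containing every value independently with probability $2^{-i}$;
- a uniformly chosen value $v^*\in\mathscr D$.

The *quotient synopsis* of a partition $A$ stores three kinds of counters:

1. for each level $j=0,\dots,J$ and each cell, the sum of $A(v)$ over the values in the cell with $h(v)<2^{-j}$;
2. the sum of $A(v)$ over each pilot set;
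3. the multiplicity $A(v^*)$.

Placing corresponding counters of $A_1,\dots,A_n$ side by side gives the same sums of the rows $x_v$.

**THEOREM 1.** *The quotient synopsis can be maintained exactly under insertions, deletions, and multiset unions. It consists of $O((k+R)\log^2N)$ counters of $O(\log(NM))$ bits. For fixed $n$ and $M$, counters of $O(1)$ bits suffice, for a total of $O((k+\log(N/\delta))\log^2N)$ bits.*

PROOF. Every counter is linear in $A$, and their number follows from Lemma 2. At query time each counter lies in $[0,NM]$, so it can be kept modulo $NM+1$.

Now fix $n$ and $M$. If $u\notin L$, then the structure theorem for finitely generated abelian groups gives an integer $P\ge1$ with $u\notin L+P\mathbb Z^n$. There are finitely many lattices and finitely many differences $u$ of two points of $\mathcal B$. Taking a common multiple, one $P=P(n,M)$ works for all such pairs. Keep the counters modulo $P$, and use $L+P\mathbb Z^n$ in place of $L$ below. This changes no congruence between points of $\mathcal B$, and hence changes neither $W_L$ nor certification. Since $\{0\}\in\mathcal L$, the row $x_{v^*}$ is still determined. □

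## 4. THE NEW DV ESTIMATOR

We first choose a sampling rate for each lattice, low enough that the sampled rows can be decoded modulo that lattice. We then count each value at the highest rate at which its membership in $E$ is certified.

### 4.1 Choosing Sampling Rates

For $L\in\mathcal L$, say that index $i$ *passes* if at least $R/5$ of the sums $\sum_{v\in Y_{i,r}}x_v$ lie outside $L$. Let $\hat W_L=2^i$ for the largest passing index, or $\hat W_L=0$ if there is none. Set

$$\theta_L=\min(1,\kappa/\hat W_L),$$

with division by zero giving $\infty$. This rate is always a power of two in $[2^{-J},1]$, and it depends only on the data and the pilot sets.

**LEMMA 3.** *With probability at least $1-\delta/(25N^4)$, every $L\in\mathcal L$ satisfies both of the following:*

*(a) $\theta_L\ge\min(1,k/W_L)$ and $\theta_LW_L\le\kappa$;*

*(b) at most $K$ values have $h(v)<\theta_L$ and $x_v\notin L$.*

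PROOF. Let $\pi_i$ be the probability that a pilot sum with index $i$ lies outside $L$. If $2^i\ge8W_L$, then $\pi_i\le W_L2^{-i}\le1/8$.

For a bound in the other direction, generate the pilot set in two stages. Select each value with probability $2^{1-i}$, and then keep it if a fair coin says so. If some row outside $L$ is selected, then, given all other coins, at most one outcome of its coin leaves the sum in $L$. Hence

$$\pi_i\ge\tfrac12\big(1-e^{-2W_L2^{-i}}\big)>0.31\qquad\text{if }2^i\le2W_L.$$

By Hoeffding's inequality, except with probability $(J+1)e^{-R/100}$, all indices with $2^i\le2W_L$ pass and all with $2^i\ge8W_L$ fail. Then $W_L\le\hat W_L\le8W_L$, which implies (a).

Given pilot sets satisfying (a), the count in (b) is binomial with mean at most $\kappa$. Since $K\ge6\kappa$, the Chernoff bound shows that it exceeds $K$ with probability at most $2^{-K}\le2^{-R}$. A union bound over $\mathcal L$ completes the proof when $c$ is large enough. □

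### 4.2 Analysis of the Unbiased Estimator

Put $\Lambda_j=\bigcap\{L:\theta_L\ge2^{-j}\}$. These groups decrease with $j$, and $\Lambda_J=\{0\}$. For $x\in\mathcal B_E$, let $\theta(x)$ be the largest rate $2^{-j}$, with $0\le j\le J$, such that $\Lambda_j$ certifies $x$. The *ideal weight* of $v$ is

$$
a_v=\begin{cases}1/\theta(x_v)&\text{if }v\in E\text{ and }h(v)<\theta(x_v),\\0&\text{otherwise.}\end{cases}
$$

We can usually compute this weight without knowing $x_v$. For each $L$, run the decoder in $\mathbb Z^n/L$ on the level with rate $\theta_L$. This produces a coset for each $v$ with $h(v)<\theta_L$.

For a level $j$ with $h(v)<2^{-j}$, call $y\in\mathcal B$ a *candidate* for $v$ if it lies in the decoded coset for every $L$ with $\theta_L\ge2^{-j}$. Let $\tilde a_v=2^j$ for the least such $j$ at which all candidates lie in $\mathcal B_E$, and let $\tilde a_v=0$ if there is no such $j$. On the event of Lemma 3, every decoding is correct and the candidates form the set $(x_v+\Lambda_j)\cap\mathcal B$. On that event, therefore, $\tilde a_v=a_v$ for all $v$.

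Decoding failures could leave a small bias. We remove it with the difference estimator of survey sampling. The synopses contain $x_{v^*}$, so $a_{v^*}$ can always be computed. Define

$$
\hat a_v=\tilde a_v+N\,\mathbf 1[v=v^*]\,(a_v-\tilde a_v),\qquad \hat D_E=\sum_{v\in\mathscr D}\hat a_v.\tag{3}
$$

For fixed $n$ and $M$, the whole computation takes time polynomial in $N$, $k$, and $\log(1/\delta)$.

**THEOREM 2.** *For every database with rows in $\mathcal B$, every expression $E$, and every $Y\subseteq\mathscr D$, the sum $\sum_{v\in Y}\hat a_v$ is unbiased for the number of values of $E$ in $Y$, and*

$$
\operatorname{Var}\Big[\sum_{v\in Y}\hat a_v\Big]\le\delta+\sum_{v\in Y,\;v\in E}\Big(\frac{w(v)}k-1\Big)^+.\tag{4}
$$

*In particular, $\hat D_E$ is unbiased for $D_E$. If $D_E>0$ and $w_{\max}=\max_{v\in E}w(v)$, then for $0<\varepsilon<1$,*

$$
P\{|\hat D_E-D_E|>\varepsilon D_E\}\le2\exp\Big(-\frac{\varepsilon^2kD_E}{3w_{\max}}\Big)+\delta.\tag{5}
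$$

PROOF. Neither $a_v$ nor $\tilde a_v$ depends on $v^*$, so averaging $\hat a_v$ over $v^*$ gives $a_v$. Given any pilot sets, the weights $a_v$ are independent. They vanish outside $E$, and for $v\in E$ they have mean 1 and variance $1/\theta(x_v)-1$. This proves unbiasedness.

Suppose that the pilot sets satisfy Lemma 3(a), and let $v\in E$. Let $2^{-j}$ be the least rate $\theta_L$ among lattices with $W_L\le w(v)$. Then $\Lambda_j\subseteq\Lambda(w(v))$, so $\Lambda_j$ certifies $x_v$. Thus

$$
\theta(x_v)\ge2^{-j}\ge\min(1,k/w(v)).\tag{6}
$$

On the event of Lemma 3 we have $\hat a_v=a_v$ for all $v$. By (6) and conditional independence, this event contributes at most the sum in (4) to the mean squared error. Off this event we use $0\le a_v,\tilde a_v\le2^J<2N$, which bounds the error by $5N^2$. The contribution is then at most $\delta$, proving (4).

For (5), again condition on pilot sets satisfying Lemma 3(a). If $w_{\max}\le k$, then (6) gives $\sum_va_v=D_E$. Otherwise the weights are independent and lie in $[0,w_{\max}/k]$, so the multiplicative Chernoff bound applies to their sum. Finally, add the failure probability of Lemma 3. □

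Since $w(v)\le D_{\max}\le D_\cup$, the bound (4) is at most (1) plus $\delta$. In the sharded and replicated examples it is at most $\delta+t^2/k$, however many other values there are, whereas (1) grows linearly with their number.

## 5. LOWER BOUNDS

Throughout this section $n$ and $M$ are fixed, and constants may depend on them. An *$s$-bit scheme*, with $s\ge1$, processes a sequence of insertions and deletions while keeping $s$ bits for all $n$ partitions together. It may consult a random string $\omega$ and the position in the sequence free of charge. It need not be linear, and it may be tailored to the expression and the database under discussion.

In an update sequence, multiplicities are never negative and are at most $M$ at the end. The sequences constructed below keep them below a constant throughout. A *copy* of a database is obtained by permuting the domain.

For laws with densities $p$ and $q$, let $H^2=\frac12\int(\sqrt p-\sqrt q)^2$. We use three standard facts [1]:

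- $H$ is a metric and does not increase when a common function is applied.
- Total variation distance is at most $\sqrt2H$.
- If a fair bit selects between two laws, then its mutual information with the outcome, in bits, is at least $H^2$.

### 5.1 Two Nearly Indistinguishable Databases

If a value has high cost, then its row can be moved out of $\mathcal B_E$ by adding and subtracting rows that occur frequently. We show that a small synopsis barely notices each such step.

**LEMMA 4.** *There is a constant $C_0$ with the following property. Let $X$ be a database with $2D_\cup\le N$. Let $F$ be a set of $t\ge1$ values in $E$, all of cost at least $W$, where $W\ge C_0t$. Then there are a database $X'$ and two distributions over update sequences, each sequence designating $t$ values, such that:*

*(a) The first always ends in a copy of $X$ in which the designated values are the images of $F$. The second always ends in a copy of $X'$ in which no designated value is in $E$.*

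*(b) $X'$ differs from $X$ in at most $C_0t$ rows. If $W>C_0D_E$, then $E$ has exactly $D_E-t$ DVs in $X'$.*

*(c) For every $s$-bit scheme, the two laws of the triple consisting of $\omega$, the designated values, and the final state satisfy $H^2\le C_0st/W$.*

PROOF. *The path.* Put $T=|\mathcal B|$. Call a nonzero row *frequent* if it occurs at least $W/T$ times in $X$, and let $L$ be generated by the frequent rows. Then $W_L<W$. By Lemma 1, $L$ certifies no row of $F$. For each distinct row $x$ of $F$, choose $y(x)\in\mathcal B\setminus\mathcal B_E$ with $x-y(x)\in L$, and write this difference as a sum of frequent rows with signs $\pm1$. Only finitely many cases can arise, so the total number $m$ of terms can be bounded by a constant $m_0$.

Applying the terms one at a time gives $t\times n$ integer matrices $z_0,\dots,z_m$. The matrix $z_m$ lists the rows $x$ of $F$, and $z_0$ lists the corresponding rows $y(x)$. Also $z_l-z_{l-1}=\pm\Delta_l$, where each row of $\Delta_l$ is zero or frequent. Set

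$$C_0=4Tm_0^3,\qquad Q=\Big\lfloor\frac W{2Tm_0t}\Big\rfloor\ge\frac W{4Tm_0t}.$$

*The first phase.* Fix $1+m(2Q-1)$ disjoint blocks of $t$ values each. They occupy at most $2mQt\le W\le D_\cup$ values. Label the blocks uniformly at random as follows: one designated block $b_0$, partner blocks $b_1,\dots,b_m$, and, for each step $l$, a set of $Q-1$ ordered pairs of blocks.

In *hybrid $j$*, where $0\le j\le m$, assign matrices to blocks by these rules.

- Block $b_0$ receives $z_j$.
- Partner $b_l$ receives $z_{l-1}$ if $l\le j$, and $z_l$ otherwise.
- Each pair for step $l$ receives $(z_{l-1},z_l)$ or $(z_l,z_{l-1})$, according to an independent fair coin.

Add the offset $m_0M$ to every entry to make it nonnegative, and insert the resulting rows in a fixed order of the domain. The sequence depends only on which matrix each block receives, and its length is the same in all hybrids. Let $S$ be the resulting state, and let $P_j$ be the law of $(\omega,\text{labeling},S)$.

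Fix $l$, and let a fair bit $\beta$ choose between hybrids $l-1$ and $l$. These hybrids differ only by exchanging the matrices of $b_0$ and $b_l$. Thus $(b_0,b_l)$ behaves as a $Q$th pair for step $l$, with coin $\beta$.

Let $\Gamma$ record the labeling, except for which of these $Q$ pairs is $(b_0,b_l)$. Denote their coins by $\beta_1,\dots,\beta_Q$. Given $\Gamma$ and $\omega$, these coins are independent, and the identity of the special pair is uniform and independent of the coins and $S$. Therefore

$$
H^2(P_{l-1},P_l)\le I(\beta;S\mid\omega,\text{labeling})=\frac1Q\sum_{i=1}^QI(\beta_i;S\mid\omega,\Gamma)\le\frac sQ.
$$

The triangle inequality gives $H^2(P_0,P_m)\le m^2s/Q\le C_0st/W$.

*The second phase.* We continue hybrids $m$ and $0$ with the same updates, which depend only on the labeling. Remove the offset from every block. From the partner and the pairs for step $l$, also subtract the entrywise smaller of $z_{l-1}$ and $z_l$. Each of these blocks now holds $0$ or $\Delta_l$. Each pair holds one of each, whatever its coin.

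In hybrid $m$, block $b_0$ holds the rows of $F$, and the total number of occurrences of each row is deterministic. A frequent row occurs at most $mQt+t\le W/T$ times, and any other nonzero row occurs only in $b_0$. We can therefore complete a copy of $X$ by inserting its missing rows at unused values. There is room because $N\ge2D_\cup$.

The same updates in hybrid $0$ produce a copy of a fixed database $X'$. Here $b_0$ holds $z_0$, and each partner $b_l$ has switched between $0$ and $\Delta_l$. This proves (a), and at most $(m+1)t\le C_0t$ rows have changed. If $W>C_0D_E$, then every frequent row occurs more than $D_E$ times and so lies outside $\mathcal B_E$. The partners then have no effect on the count, which proves (b). Finally, the triple in (c) is the same function of $(\omega,\text{labeling},S)$ in both hybrids. □

### 5.2 Per-Value Weights

Say that a scheme provides *unbiased weights* if, after any update sequence, it can assign to each value a weight with two properties. The mean is 1 for values in $E$ and 0 for the others, and the variance is at most 1 for values outside $E$. The estimators of [3, 6, 9] are sums of weights with these properties. By Theorem 2, so is (3).

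**THEOREM 3.** *For fixed $n$ and $M$ there is a constant $C$ such that the following holds. Let an $s$-bit scheme provide unbiased weights, let $X$ be any database with $2D_\cup\le N$, and let $v\in E$. Then some update sequence ends in a copy of $X$ in which the weight of the image of $v$ has variance at least*

$$\frac{w(v)}{Cs}-2.$$

PROOF. Take $C=4C_0$. The claim is trivial if $w(v)<C_0$. Otherwise apply Lemma 4 with $F=\{v\}$ and $W=w(v)$. Let $a$ be the weight of the designated value, and let $p$ and $q$ be its densities under the first and second distributions. Its means are 1 and 0, and $\int a^2q\le1$. By the Cauchy–Schwarz inequality,

$$
1=\Big(\int a(p-q)\Big)^2\le\int(\sqrt p-\sqrt q)^2\int a^2(\sqrt p+\sqrt q)^2\le4H^2\Big(\int a^2p+1\Big).
$$

Hence $\int a^2p\ge w(v)/(Cs)-1$. Some sequence in the first distribution has at least this second moment, and the mean of $a$ on that sequence is 1. □

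Theorem 2 with $k=\lceil Cs\rceil$ matches this bound to within an additive constant, simultaneously for all expressions, databases, and values. For $s\ge\log N$ and $\delta=1/N$, it uses $O(s\log^2N)$ bits.

### 5.3 DV Counts

We now allow arbitrary, possibly biased, estimators of $D_E$. A constant output is correct on any single database, so the lower bound must involve a second one.

**THEOREM 4.** *For fixed $n$ and $M$ there is a constant $C$ such that the following holds. Let $X$ satisfy $2D_\cup\le N$, and suppose that $t\ge1$ values in $E$ have cost at least $W$. There is a database $X'$, differing from $X$ in at most $Ct$ rows, for which the following is true. If an $s$-bit scheme estimates the DV count of $E$ with error less than $t/2$, with probability at least $2/3$, on every sequence that ends in a copy of $X$ or $X'$, then*

$$s\ge\frac W{CD_E}.$$

PROOF. Take $C=20C_0$. If $W\le CD_E$, the claim is trivial with $X'=X$. Otherwise Lemma 4 applies, and the counts for $X$ and $X'$ differ by exactly $t$. The assumed accuracy forces the two laws of the estimate to have total variation distance at least $1/3$. But if $s<W/(CD_E)$, then $H^2<1/20$, and this distance is less than $\sqrt{1/10}<1/3$. □

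**COROLLARY 1.** *Fix $n$, $M$, and $0<\varepsilon<1$. Let $X$ satisfy $D_E\ge1$ and $2D_\cup\le N$, and let $W_\varepsilon$ be the $\lceil\varepsilon D_E\rceil$th largest cost. Error less than $\varepsilon D_E/2$, in the sense of Theorem 4, requires $\Omega(W_\varepsilon/D_E)$ bits. Conversely, if $k\ge10W_\varepsilon/(\varepsilon^2D_E)$, then $\hat D_E$ has error at most $11\varepsilon D_E$ on $X$ with probability at least $4/5-\delta$.*

PROOF. The lower bound is Theorem 4 with $t=\lceil\varepsilon D_E\rceil$. For the upper bound, condition on pilot sets satisfying Lemma 3(a). Fewer than $\varepsilon D_E$ values have cost above $W_\varepsilon$. By Markov's inequality, their total ideal weight is within $10\varepsilon D_E$ of its mean with probability at least $9/10$. By (6), the total ideal weight of the remaining values has variance at most $D_EW_\varepsilon/k$. By Chebyshev's inequality, it is within $\varepsilon D_E$ of its mean with probability at least $9/10$. Now apply Lemma 3. □

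### 5.4 Expressions That Admit Relative Error

Let $L_E$ be the lattice generated by $\mathcal B\setminus\mathcal B_E$. Call $E$ *cancellable* if $L_E\cap\mathcal B_E=\emptyset$. In words, no row accepted by $E$ is an integer combination of rejected rows.

**COROLLARY 2.** *Fix $n$, $M$, and $E$.*

*(a) If $E$ is cancellable, then $\operatorname{Var}[\hat D_E]\le\delta+D_E^2/k$ on every database. Relative error $\varepsilon\in(0,1)$ is achieved with probability at least $2/3$ using $O((\varepsilon^{-2}+\log N)\log^2N)$ bits.*

*(b) Otherwise, any scheme that decides whether $E$ is empty, with probability at least $2/3$ on every update sequence, requires $\Omega(N)$ bits.*

PROOF. In case (a), the rows outside $L_E$ are exactly those of the values in $E$, so $W_{L_E}=D_E$. The coset of such a row is disjoint from $L_E$ and hence contains no rejected row. Thus $L_E$ certifies it, and $w(v)\le D_E$. Apply Theorems 1 and 2 with $\delta=1/10$ and $k=O(\varepsilon^{-2})$. When $D_E=0$, Lemma 3 shows that the estimate is zero with probability at least $1-\delta$.

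In case (b), choose $x\in L_E\cap\mathcal B_E$. Form a database with one value $v$ of row $x$, and with $q=\lfloor N/(2|\mathcal B|)\rfloor$ values of each nonzero rejected row. For large $N$ it satisfies $2D_\cup\le N$. Every lattice with $W_L<q$ contains all rejected rows, and hence contains $x$. So $w(v)\ge q$. Apply the proof of Theorem 4 with $t=D_E=1$ and $W=q$. There $E$ is empty in $X'$, so a test for emptiness distinguishes the two databases. □

For example, the set of values on which $n$ partitions do not all agree is cancellable. So is the set of values with $A_3(v)\ne A_1(v)+A_2(v)$. For $M=1$, the symmetric difference of any number of sets is also cancellable. With three or more sets, the rejected rows in this last example span $\mathbb R^n$, which shows why we need lattices rather than subspaces.

Intersection and difference are not cancellable. This explains why our queries return to the base synopses. A small synopsis of $A\cap B$ that carried the guarantee of a base partition would contradict Corollary 2(b).

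## 6. SUMMARY AND CONCLUSIONS

We have replaced the union size in the variance bound of [3] by a cost that depends on the expression, the database, and the individual value. A linear synopsis attains the resulting bound with an exactly unbiased estimator, under arbitrary deletions and at a polylogarithmic overhead in size. For fixed $n$ and $M$, the same costs give lower bounds for all schemes in the model of Section 5, on every database that fills at most half of the domain.

Our lower bound for totals does not determine the dependence on $\varepsilon$, and we have not optimized constants or query time. It also remains open whether the lower bounds hold for synopses of ordinary sets that are built once and never updated.
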